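# How Long Does Path Following Take When the Primal Normal Matrix Is Stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Liu, Ye and Udell accelerate the primal interior point method (IPM) by reusing one factorization while the primal normal matrix is stable. Their analysis retains the usual $O(\sqrt n)$ iterations per halving of the barrier parameter. We determine how far stability can lower this count. Consider a piece of the central path on which the barrier parameter falls by at most half and the normal matrix stays between a fixed matrix $M$ and $KM$. For every fixed $K>1$, the worst-case number of straight steps needed to cross such a piece within the usual $\ell_2$ neighborhood is $n^{\beta(K)+o(1)}$, where
$$\beta(K)=\Big(2+\tfrac4\pi\arctan\tfrac1{\sqrt K}\Big)^{-1}.$$
The exponent rises from $1/3$ to $1/2$ as $K$ grows. With exact search directions, both an adaptive primal IPM and the Mizuno–Todd–Ye method attain the upper bound. The lower bound holds on non-degenerate linear programs.

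## 1 Introduction

Consider the pair of linear programs (LPs)
$$\text{(P)}\ \ \min\{\langle c,x\rangle: Ax=b,\ x\ge0\},\qquad \text{(D)}\ \ \max\{\langle b,y\rangle: A^\top y+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$. Each step of the primal IPM solves a system with the normal matrix $M_X=AX^2A^\top$.

Gao, Liu, Ye and Udell [4] show that, on a non-degenerate LP, one factorization eventually preconditions all later normal matrices to condition number $9$. This makes each of their $O(\sqrt n)$ iterations per halving cheap. The gain over a primal-dual solver, however, depends on how many iterations that solver would have needed on the same piece of the path. This raises a question:

*How many iterations can be necessary while the primal normal matrix is stable?*

We find the exact exponent of $n$ for every stability constant $K>1$.

**Contributions.**

- Stability reduces the number of iterations. On a $K$-stable piece of the path, an adaptive primal IPM and the Mizuno–Todd–Ye (MTY) method take $O_{K,\varepsilon}(n^{\beta(K)+\varepsilon})$ iterations per halving, given exact directions (**Theorem 3.1**). Non-degeneracy is not needed.
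- This exponent is optimal. We construct non-degenerate LPs with a $K$-stable piece, contained in one halving, on which every method that moves along segments in the $\ell_2$ neighborhood needs $n^{\beta(K)-\varepsilon}$ steps (**Theorem 4.1**).

For the constant $K=9$ of [4], the exponent $1/2$ therefore improves to $\beta(9)\approx0.415$, and stability alone gives nothing better. Other values are $\beta(2)\approx0.359$ and $\beta(100)\approx0.470$.

### 1.1 Related Work

**Reuse of factorizations.** Slow change of the normal matrix has long been used to make iterations cheaper [2, 4, 7]. We study its effect on their number.

**Fewer than $\sqrt n$ iterations.** Sonnevend, Stoer and Zhao [13] estimate iteration counts by a curvature integral and obtain exponents $1/4$ and $3/8$ for special classes of LPs. Vladu [15] obtains $1/3$ for scaling and quadratic problems defined by M-matrices. These are the closest upper bounds that we know. Our hypothesis places no structural condition on $A$.

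**Lower bounds.** Bounds of order $n^{1/3}$ appear in [13, 14]. Redundant Klee–Minty cubes [3] force $n^{1/2-\varepsilon}$ iterations of a variant of MTY [10]. These results impose no stability requirement. We borrow the repetition of constraints from [3, 10] and the counting of segments from [1, 3].

**Ideas from analysis.** Our construction uses the idea of Helson and Szegő [6] that the phase of a spectral factor controls the angle between past and future. A similar arctangent gives a sharp Hölder exponent for planar elliptic equations [11]. Our proofs invoke neither result.

### 1.2 Notations

Products, quotients and powers of vectors are coordinatewise. We write $e$ for the all-ones vector, $e_j$ for a unit vector, and $X=\operatorname{diag}(x)$. The norm $\|\cdot\|$ is Euclidean, $\mathcal R$ is the range of $A^\top$, and $P_{AX}$ is the orthogonal projection onto $\ker(AX)$.

## 2 Central Path and Stable Normal Matrices

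### 2.1 Primal Central Path

We use the assumptions of [4].

**A1:** (P) and (D) are strictly feasible, and $A$ has full row rank.

**A2:** (P) has a unique optimal solution, which has exactly $m$ positive entries.

Under **A1**, the central path $(x^\mu,s^\mu)$, defined by feasibility and $x^\mu s^\mu=\mu e$, exists and is smooth. The proximity of a strictly feasible $x$ to the path is
$$\delta(x,\mu)=\|P_{AX}(Xc/\mu-e)\|=\min_{s\in c+\mathcal R}\|xs/\mu-e\|.$$
The following estimate is standard.

**Lemma 2.1.** If $\delta(x,\mu)\le\lambda<1$, then $\|e-x^\mu/x\|\le\frac\lambda{1-\lambda}$, and $1-\lambda\le x_i^\mu/x_i\le\frac1{1-\lambda}$ for all $i$.

**Definition 1 (Stability).** An interval $[\mu_1,\mu_0]$ is *$K$-stable* if some $M\succ0$ satisfies $M\preceq M_{X^\mu}\preceq KM$ for all $\mu\in[\mu_1,\mu_0]$.

This is the type of bound supplied by [4, Lemma 3.2].

### 2.2 Path-Following Methods

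**Definition 2 (Run).** A *run* across $[\mu_1,\mu_0]$ is a polygonal curve of strictly feasible points $x$, together with a continuous nonincreasing parameter $\mu$ going from $\mu_0$ to $\mu_1$, such that $\delta(x,\mu)\le3/4$ throughout. Its *steps* are its segments.

The directions and lengths of the steps are arbitrary. The radius $3/4$ exceeds the radius $\sqrt2/2$ used in [4].

The MTY method [9] starts an iteration at a feasible pair with $\|xs/\mu-e\|\le1/4$, where $\mu=\langle x,s\rangle/n$. Its predictor follows the feasible direction satisfying $s\Delta x+x\Delta s=-xs$ as long as this norm is at most $1/2$. Its corrector stays within radius $1/2$, preserves $\mu$, and restores radius $1/4$. The primal iterates thus form a run with two steps per iteration.

**Lemma 2.2.** Suppose $\mu'<\mu''<\mu'''$ lie in $[\mu_1,\mu_0]$ and $x_i^{\mu''}>16\max\{x_i^{\mu'},x_i^{\mu'''}\}$ for some $i$. Then every run has a vertex with parameter in $(\mu',\mu''')$.

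## 3 Path Following under Stability

### 3.1 An Adaptive Primal Method

We keep the primal Newton step of [4, 12] and change only the update of $\mu$. Related step rules appear in [5, 8].

> **Algorithm 1: Adaptive primal IPM**
>
> **input** $x$ with $\delta(x,\mu_0)\le1/4$; set $t=1/\mu_0$
>
> **while** $t<1/\mu_1$:
>
> 1. **update** $t\leftarrow\min\{1/\mu_1,\ t+1/(4\|P_{AX}Xc\|_4)\}$
> 2. **update** $x\leftarrow x-XP_{AX}(tXc-e)$

**Theorem 3.1.** Assume **A1**, and let $K\ge1$ and $\varepsilon>0$. On a $K$-stable interval $[\mu_1,\mu_0]$, Algorithm 1 produces a run with at most
$$C(K,\varepsilon)\,n^{\beta(K)+\varepsilon}\,\lceil\log_2(\mu_0/\mu_1)\rceil$$
steps. The same bound holds for the iterations of MTY started at parameter $\mu_0$ within radius $1/4$.

### 3.2 The Angle between Past and Future

It suffices to treat $\mu_0\le2\mu_1$. Rescale $c$ so that $t=1/\mu$ ranges over $I=[t_0,t_1]\subseteq[1,2]$. Write the central path as $x(t),s(t)$, and put
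$$\sigma=ts=1/x,\qquad p=\sigma',\qquad u=\sigma'/\sigma=-x'/x.$$
For $r=A^\top w$, let $|r|^2=w^\top Mw$. Stability says that
$$|r|\le\|r/\sigma(t)\|\le\sqrt K\,|r|\qquad(r\in\mathcal R,\ t\in I).\tag{1}$$

Extend $s$ continuously by constants outside $I$, and extend $\sigma=ts$ and $p=\sigma'$ accordingly. Define
$$(E_a^\pm f)(t)=\int_0^\infty f(t\pm ar)\,\mathrm e^{-r}dr,\qquad F_a=p-E_a^+p,\qquad G_a=p-E_a^-p.$$
Thus $F_a$ and $G_a$ compare the present velocity with its future and past averages. In this section and Appendix B, $a$ and $b$ denote averaging scales, and constants $C$ depend only on $K$ and on the exponent $\alpha$ below.

**Lemma 3.1.** For $a,b\in(0,1/2]$,
$$\int_I\langle F_a/\sigma,\,G_b/\sigma\rangle\,dt\le Cn\min\{a,b\}.$$

Up to a boundary term, the two differences make at least a right angle, on average, in the local norm. After weighting the scales by $a^{-1-\alpha}$, their angle in the fixed norm is $\pi\alpha$ at high frequencies. A distortion obeying (1) can open this to a right angle only if $\tan(\pi\alpha/2)\ge K^{-1/2}$. For smaller $\alpha$, the high frequencies must therefore be weak.

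**Lemma 3.2.** Let $0<\alpha<\alpha_K:=\frac2\pi\arctan K^{-1/2}$. For $h\in(0,1/2]$,
$$\int_{\mathbb R}\big(|F_h|^2+|G_h|^2\big)\,dt\le Cnh^{2\alpha}.$$

**Lemma 3.3.** For $0<\alpha<\alpha_K$, we have $\int_I\|u\|_4\,dt\le Cn^{1/(2+2\alpha)}$.

Since $\beta(K)=1/(2+2\alpha_K)$, Theorem 3.1 follows by comparing the steps of each method with this integral.

## 4 Hard Instances with Stable Normal Matrices

We begin with an explicit LP whose entire central path is stable.

**Example 4.1.** Let $V=300T$ and $N=25TV^2$. Maximize $\sum_{j=1}^T(200T+100j-50)x_j$ over nonnegative $x,\bar x,w$ subject to
$$x_j+\bar x_j=1\quad(j\le T),\qquad w_i+\tfrac VN\textstyle\sum_jx_j=1\quad(i\le N).$$
This LP satisfies **A1** and **A2**, and the eigenvalues of $M_{X^\mu}$ lie in $[1/4,9/4]$ for all $\mu>0$. Nevertheless, every run across $[1/2,1]$ has $\Omega(n^{1/3})$ steps.

Reaching the exact exponent takes a recursive construction.

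**Theorem 4.1.** Let $K>1$ and $\varepsilon>0$. For every sufficiently large $n$, some LP with $n$ variables satisfying **A1** and **A2** has a $K$-stable interval $[\mu_1,\mu_0]$, with $\mu_0\le2\mu_1$, across which every run has at least $n^{\beta(K)-\varepsilon}$ steps.

### 4.1 A Curve with Well-Conditioned Supporting Bases

Fix $\alpha\in(0,1/2)$ and $\eta\in(0,1/20]$, and put $\kappa_\pm=\sqrt{1\pm\cos\pi\alpha}$. Let $\phi$ vanish on $(-\infty,-1]$ and satisfy $\phi''(r)=(1-|r|)_+$. Then $\phi(r)-r=\phi(-r)$. Define a curve in $\mathbb R^L$ and its deviation from a tangent by
$$Y_j(\theta)=\phi(\theta-j),\qquad D(\theta,\tau)=Y(\theta)-Y(\tau)-(\theta-\tau)Y'(\tau).$$

**Lemma 4.1.** There is $C_0=C_0(\alpha,\eta)\ge1$ with the following property. For every $L$ there are a Euclidean norm $|\cdot|_0$ on $\mathbb R^L$ and a continuous family of $L\times L$ matrices $B(\tau)$ such that, for $\theta,\tau\in[\frac12,L+\frac12]$ and $w\in\mathbb R^L$:

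- (a) $B(\tau)D(\theta,\tau)\ge0$, and $B(\tau)$ has an entrywise nonnegative inverse;
- (b) $(\kappa_--2\eta)|w|_0\le\|B(\tau)w\|\le(\kappa_++2\eta)|w|_0$;
- (c) $|Y'(\theta)|_0\le C_0L^\alpha$ and $\sum_{j<L}(w_j-w_{j+1})^2\le4|w|_0^2$.

### 4.2 From the Curve to a Linear Program

The next lemma gives a block of inequalities whose central point follows $Y$ as an input $\theta$ varies.

**Lemma 4.2.** For $L\ge6$ there are $\Phi,\Lambda>0$ and a finite list of affine functions $s_i(\theta,y)$, repetitions allowed, with the following properties. For $\theta\in[1,L]$ and $q\in[1-\eta,1+\eta]^L$, the function $\Phi\langle q,y\rangle-\sum_i\log s_i(\theta,y)$ has a unique minimizer $y(\theta,q)$, which is continuous in $(\theta,q)$. At this minimizer:

- (a) $\|y-Y(\theta)\|_\infty\le1/(8L)$;
- (b) $g:=-\Phi^{-1}\sum_i\partial_\theta s_i/s_i$ satisfies $|g|\le2L$;
- (c) the seminorm given by $\mathcal N(\omega,w)^2=\Lambda^{-1}\sum_i\langle\nabla s_i,(\omega,w)\rangle^2/s_i^2$ satisfies
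$$(\kappa_--10\eta)|w|_0\le\mathcal N(0,w)\le(\kappa_++10\eta)|w|_0,\qquad\mathcal N(1,0)\le3C_0L^\alpha;$$
- (d) for one fixed $i$, every value of $s_i$ at $\theta=3$ is less than $1/20$ of every value at $\theta\in\{2,4\}$, whatever the choices of $q$.

We arrange these blocks in a tree, where each block drives about $L/3$ children one after another. Each level multiplies the number of turns by about $L/3$ and the number of inequalities by $O(L^{2+2\alpha})$. The size of a single block enters only as an overall constant.

## 5 Conclusions

For fixed $K>1$, crossing a $K$-stable interval within one halving takes $n^{\beta(K)+o(1)}$ steps in the worst case. By Lemma 2.1, the first normal matrix of Algorithm 1 preconditions all the others to condition number $O(K^2)$. One cached primal factorization can therefore replace $n^{\beta(K)+o(1)}$ MTY factorizations on such an interval, and no more.

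We count iterations with exact directions and do not repeat the inexact analysis of [4]. The lower bound concerns straight steps near the logarithmic-barrier path, so it does not cover wide neighborhoods or other barriers. It limits what follows from stability itself: we do not claim that the hard intervals lie beyond the data-dependent threshold $k^\star$ of [4].

# Appendix

**Structure of the Appendix.** Appendices A, B and C prove the results of Sections 2, 3 and 4. Appendices B and C are independent of each other.

## A Proof of Results in Section 2

### A.1 Proof of Lemma 2.1

Choose $s\in c+\mathcal R$ with $xs/\mu=e+r$ and $\|r\|\le\lambda$. Put $\omega=e-x^\mu/x$. The identity $\langle x-x^\mu,s-s^\mu\rangle=0$ becomes
$$\sum_i\frac{\omega_i^2}{1-\omega_i}=\langle\omega,r\rangle\le\lambda\|\omega\|.$$
The left side is at least $\|\omega\|^2/(1+\|\omega\|)$, so $\|\omega\|\le\lambda/(1-\lambda)$. Each summand is then at most $\lambda^2/(1-\lambda)$, which gives $\omega_i\le\lambda$. ∎

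### A.2 Proof of Lemma 2.2

Along a run, $x_i$ is within a factor $4$ of $x_i^\mu$ by Lemma 2.1. Consider the portion from the last point with parameter $\mu'''$ to the first with parameter $\mu'$. At parameter $\mu''$, the coordinate $x_i$ exceeds its values at both ends. Hence this portion is not a single segment. ∎

## B Proof of Results in Section 3

### B.1 Auxiliary Results

Since $Ax'=0$,
$$\langle u,r/\sigma\rangle=0\qquad(r\in\mathcal R,\ t\in I).\tag{2}$$
As $s'\in\mathcal R$, the decomposition $e/t=u-ts'/\sigma$ is orthogonal. Thus $|ts'|\le\sqrt n$. Because $p=s+ts'$, every difference $p(t')-s(t'')$ lies in $\mathcal R$ and has norm at most $2\sqrt n$. In particular, $F_a$ and $G_a$ take values in $\mathcal R$ and have norm at most $4\sqrt n$.

Let $\bar p$ be any average of values of $p$, and $\bar s$ any average of values of $s$. Then
$$\|r/\bar s\|\le C|r|\quad(r\in\mathcal R),\qquad\|\bar p/\bar s\|\le C\sqrt n.\tag{3}$$
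For single values this follows from (1) and the preceding paragraph. It extends to averages by convexity of the norm and of $z\mapsto z^{-2}$.

For $t\in I$ and $a\le1/2$, the vector $E_a^\pm\sigma(t)$ equals $t\pm a$ times an average of values of $s$. Indeed, the only negative weights occur to the left of $t_0$, where $s$ is constant and the total weight is $\mathrm e^{-(t-t_0)/a}(t_0-a)>0$. So (3) also holds with $\sigma$ or $E_a^\pm\sigma$ in place of $\bar s$.

### B.2 Proof of Lemma 3.1

Put $\ell_+=E_a^+\sigma$ and $\ell_-=E_b^-\sigma$. Then
$$\ell_+'=\frac{\ell_+-\sigma}a=E_a^+p,\qquad\ell_-'=\frac{\sigma-\ell_-}b=E_b^-p.\tag{4}$$
The positive vectors $P=\ell_+/\sigma$ and $Q=\ell_-/\sigma$ satisfy
$$\frac{F_a}\sigma=u-\frac{P-1}a,\qquad\frac{G_b}\sigma=u+\frac{Q-1}b,$$
$$P'=\frac{P-1}a-uP,\qquad Q'=-\frac{Q-1}b-uQ.$$
All sums below run over coordinates. By (2), $\sum u(P-1)=a\|u\|^2$ and $\sum u(Q-1)=-b\|u\|^2$. Consequently
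$$\begin{aligned}(a+b)\langle F_a/\sigma,G_b/\sigma\rangle&=-(a+b)\Big(\|u\|^2+\sum\frac{(P-1)(Q-1)}{ab}\Big)\\&=\sum\big[(P-1)Q'-(Q-1)P'\big].\end{aligned}\tag{5}$$

Fix one coordinate. Put $z=P/Q$, $\lambda=b/(a+b)$ and $Q_*(z)=1-\lambda+\lambda/z$. The summand in (5) is $(P-Q)'-Q^2z'$, and
$$\frac{z'}z=\frac{a+b}{ab}\Big(1-\frac{Q_*(z)}Q\Big).$$
Thus $z'$ has the sign of $Q-Q_*(z)$, and $Q^2z'\ge Q_*(z)^2z'$. The summand is therefore at most $\Gamma'$, where
$$\Gamma=P-Q-\int_1^zQ_*(r)^2dr=(z-1)(Q-1)+\int_1^z\big(1-Q_*(r)^2\big)dr.$$

Since $|1-Q_*(r)^2|\le2\lambda|1-r^{-2}|$,
$$|\Gamma|\le|z-1|\,|Q-1|+2\lambda|z-1|\,|1-1/z|.$$
By (4), $\ell_+-\ell_-$ is $a+b$ times an average of $p$. Hence (3) bounds both $\|z-1\|$ and $\|1-1/z\|$ by $C(a+b)\sqrt n$. It also gives $\|Q-1\|\le Cb\sqrt n$. It follows that $\sum|\Gamma|\le Cb(a+b)n$.

The substitution $r\mapsto1/r$ shows that exchanging $(P,a)$ with $(Q,b)$ changes only the sign of $\Gamma$. So also $\sum|\Gamma|\le Ca(a+b)n$. Integrating (5) over $I$ proves the lemma. ∎

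### B.3 Proof of Lemma 3.2

The derivative $dp$ is a finite $\mathcal R$-valued measure supported on $I$. Put $\hat p(\xi)=\widehat{dp}(\xi)/(i\xi)$ and $d\nu=|\hat p|^2d\xi/(2\pi)$. The Fourier transform of $G_a$ is $\frac{ia\xi}{1+ia\xi}\hat p$, and $F_a$ has the conjugate multiplier.

As $\widehat{dp}$ is bounded, both functions have $L^2$ norm $O(\sqrt a)$ for the given LP. Since $\alpha<1/2$, the integrals
$$F=\int_0^{1/2}F_a\,a^{-1-\alpha}da,\qquad G=\int_0^{1/2}G_a\,a^{-1-\alpha}da$$
converge in $L^2$. Lemma 3.1 and $\min\{a,b\}\le\sqrt{ab}$ give $\int_I\langle F/\sigma,G/\sigma\rangle\le Cn$.

On $I$, (1) yields
$$|F+G|^2\le K|F-G|^2+4\langle F/\sigma,G/\sigma\rangle.$$
At each point outside $I$, one of $F,G$ vanishes, so $|F+G|=|F-G|$. By Plancherel's theorem,
$$\int\big[(\operatorname{Re}\Psi)^2-K(\operatorname{Im}\Psi)^2\big]d\nu\le Cn,\qquad\Psi(\xi):=\int_0^{1/2}\frac{ia\xi}{1+ia\xi}\,a^{-1-\alpha}da.\tag{6}$$

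We have $|\Psi(\xi)|\le C|\xi|$. The beta integral gives $\Psi(\xi)=\frac\pi{\sin\pi\alpha}(i\xi)^\alpha+O(1)$. Because $\cos^2(\pi\alpha/2)>K\sin^2(\pi\alpha/2)$, the integrand in (6) is at least $|\xi|^{2\alpha}/C$ for $|\xi|\ge C$.

Bounded frequencies are controlled by
$$\int\frac{\xi^2}{1+\xi^2}\,d\nu=\int|G_1|^2dt\le Cn,$$
which holds because $G_1$ vanishes before $t_0$ and decays as $\mathrm e^{-(t-t_1)}$ after $t_1$. Hence $\int\min\{\xi^2,|\xi|^{2\alpha}\}\,d\nu\le Cn$. The lemma follows from
$$\frac{h^2\xi^2}{1+h^2\xi^2}\le h^{2\alpha}\min\{\xi^2,|\xi|^{2\alpha}\}.\qquad∎$$

### B.4 Proof of Lemma 3.3

Take $a=b=h$ in (4), and put $\ell=(\ell_++\ell_-)/2$ and $q=\ell'/\ell$. Then
$$\ell'=\frac{\ell_+-\ell_-}{2h}=p-\frac{F_h+G_h}2,\qquad\ell-\sigma=h^2\ell''=\frac h2(G_h-F_h).$$
Positivity gives $\|q\|_\infty\le1/h$, and (3) gives $\|q\|\le C\sqrt n$. From $u-q=(p-\ell')/\sigma+q(\ell-\sigma)/\sigma$ and Lemma 3.2,
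$$\int_I\|u-q\|^2\le Cnh^{2\alpha}.$$

Squaring $q'+q^2=\ell''/\ell$ gives $q^4\le(\ell''/\ell)^2-\frac23(q^3)'$. Therefore
$$\int_I\|q\|_4^4\le Cnh^{2\alpha-2}+Cn/h\le Cnh^{2\alpha-2}.$$
By Hölder's inequality,
$$\int_I\|u\|_4\le C\big(n^{1/2}h^\alpha+n^{1/4}h^{(\alpha-1)/2}\big).$$
Choose $h=\frac12n^{-1/(2+2\alpha)}$. ∎

### B.5 Proof of Theorem 3.1

The identity $\langle x'',\sigma''\rangle=0$ reads $\langle u^2-u',u^2+u'\rangle=0$. Thus $\|u'\|_4\le\|u'\|=\|u\|_4^2$. Putting $\psi=n^{1/4}+\|u\|_4$, we see that $1/\psi$ is $1$-Lipschitz.

An advance from $t$ to $t+c_0/\psi(t)$ inside $I$ therefore consumes at least $\log(1+c_0)$ of $\int_I\psi$. By Lemma 3.3, with $\alpha$ close to $\alpha_K$, it suffices to show that every iteration but the last advances this far, for an absolute $c_0>0$.

*Algorithm 1 produces a run.* Suppose $txs=e+r$, with $s\in c+\mathcal R$ and $\|r\|\le1/4$. Let $t^+$ be the new parameter, and put $d=-P_{AX}(t^+Xc-e)$. Then $\|d\|_4\le1/2$, and $t^+xs^+=e-d$ for some $s^+\in c+\mathcal R$.

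For $\lambda\in[0,1]$, multiply $x(e+\lambda d)$ by $(1-\lambda)ts+\lambda t^+s^+$. The product differs from $e$ by $(1-\lambda)r(e+\lambda d)-\lambda^2d^2$, whose norm is at most $1/4$. The whole step thus has proximity at most $1/4$ for the linearly interpolated $t$.

*Progress of Algorithm 1.* Write the iterate as $x=z\,x(t)$. By Lemma 2.1, $3/4\le z\le4/3$ and $\|z-e\|\le C$. We have $u/z\in\ker(AX)$ and $Xc-zu\in X\mathcal R$. Hence
$$P_{AX}Xc=u/z+P_{AX}\big((z-1/z)u\big),$$
and $\|P_{AX}Xc\|_4\le C\|u\|_4$, as required.

*Progress of MTY.* Write $x=z\,x(t)$ and $s=\tilde z\,s(t)$. Both $z$ and $\tilde z$ are bounded below by a positive constant and lie within distance $C$ of $e$. Put $v=e-tu$. The vectors
$$d_1=\Delta x/x(t)+tu,\qquad d_2=\Delta s/s(t)+v$$
are orthogonal, and
$$\tilde zd_1+zd_2=-(z-e)tu-(\tilde z-e)v-(z-e)(\tilde z-e).$$
After division by $\sqrt{z\tilde z}$, the two terms on the left are orthogonal. So $\|d_1\|+\|d_2\|\le C(1+\|u\|_\infty)$, which gives $\|\Delta x\Delta s\|\le C\mu\psi^2$.

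A predictor step of length $\lambda$ has parameter $(1-\lambda)\mu$ and centrality residual at most $(1-\lambda)\mu/4+\lambda^2\|\Delta x\Delta s\|$. Every $\lambda\le c_0/\psi$ is therefore admissible, and $t/(1-\lambda)\ge t+\lambda$. ∎

## C Proof of Results in Section 4

### C.1 Verification of Example 4.1

The LP satisfies **A1**. Its unique optimum has $x=e$ and $w>0$, so **A2** holds. Every feasible point has $w_i\ge1-1/(25V)$.

Without the coefficients $V/N$, the scaled constraint matrix has singular values in $[1/\sqrt2,1]$. Those coefficients add a matrix of norm at most $V\sqrt{T/N}=1/5$. This proves the eigenvalue bounds.

On the central path,
$$\frac1{\bar x_j}-\frac1{x_j}=\frac{200T+100j-50-V\mu/w_1}\mu.$$
By continuity there are $\mu^{(0)}<\dots<\mu^{(T)}$ in $[1/2,1]$ such that $V\mu/w_1=200T+100i$ at $\mu^{(i)}$. There $x_j\le1/50$ for $j\le i$, and $\bar x_j\le1/50$ for $j>i$.

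By Lemma 2.1, along any run $x_{j+1}-x_j$ is at least $0.84$ at $\mu^{(j)}$ and at most $0.08$ at $\mu^{(j\pm1)}$. As in Lemma 2.2, each odd $j<T$ forces a distinct vertex. Finally, $n=N+2T=\Theta(T^3)$. ∎

### C.2 Proof of Lemma 4.1

Put $\gamma=1/2-\alpha$. For $a\in(0,1)$, define
$$\varphi(z)=\Big(\frac{1-z}{1-az}\Big)^\gamma=\Big(1-\frac{(1-a)z}{1-az}\Big)^\gamma=1-\sum_{l\ge1}\pi_lz^l.$$
The binomial series shows that $\pi_l\ge0$ and $\sum_l\pi_l=1$. On the unit circle $|(1-a)z/(1-az)|\le1$, so
$$|\arg\varphi|\le\frac{\pi\gamma}2,\qquad\Big(\frac{|1-z|}2\Big)^\gamma\le|\varphi|\le\Big(\frac{|1-z|}{1-a}\Big)^\gamma.\tag{7}$$
Since $\gamma<1/2$, dominated convergence lets us fix $a$ close to $1$ so that $\|1/\varphi-1\|_{L^2}\le\eta$ for the uniform probability measure on the circle.

Extend vectors by zero to $\mathbb Z$. Put
$$(B^\pm w)_j=w_j-\sum_l\pi_lw_{j\pm l},\qquad|w|_0=\|B^+w\|_{\ell_2(\mathbb Z)}=\|B^-w\|_{\ell_2(\mathbb Z)}.$$
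With $\chi(r)=\min\{1,(r-1)_+\}$, define, for $1\le j\le L$,
$$(B(\tau)w)_j=w_j-\chi(j-\tau)\sum_l\pi_lw_{j+l}-\chi(\tau-j)\sum_l\pi_lw_{j-l}.$$

*(a)* Convexity gives $D\ge0$. For $j\ge\tau+1$, the entry $D_j=\phi(\theta-j)$ is nonincreasing in $j$. For $j\le\tau-1$, the entry $D_j=\phi(j-\theta)$ is nondecreasing in $j$. Hence $B(\tau)D\ge0$.

The matrix $\mathrm{Id}-B(\tau)$ is nonnegative. It is nilpotent because row $j$ involves only indices farther from $\tau$ than $j$. Thus $B(\tau)^{-1}\ge0$.

*(b)* We have $B^-=UB^+$, where $U$ is unitary and its symbol has argument in $[-\pi\gamma,\pi\gamma]$. Therefore
$$\|U-\cos(\pi\gamma)\mathrm{Id}\|\le\sin\pi\gamma=\cos\pi\alpha.$$
Let $\Pi$ project onto the indices $j>\tau$. The commutator $\Pi U-U\Pi$ consists, up to sign, of the two off-diagonal blocks of $U$. Its norm is thus at most $\cos\pi\alpha$. With $v=B^+w$,
$$\|\Pi B^+w\|^2+\|(\mathrm{Id}-\Pi)B^-w\|^2=\|v\|^2+\langle v,(\Pi-U^*\Pi U)v\rangle,$$
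which lies between $\kappa_-^2|w|_0^2$ and $\kappa_+^2|w|_0^2$.

The vector $\Pi B^+w+(\mathrm{Id}-\Pi)B^-w$ vanishes outside $\{1,\dots,L\}$. It differs from $B(\tau)w$ in at most four entries. By Cauchy–Schwarz on the circle, each difference is at most $|w_j-(B^\pm w)_j|\le\eta|w|_0$. This proves (b).

*(c)* The sequence $Y'(\theta)$ has entries in $[0,1]$ and total variation at most $2$. Its Fourier transform is bounded by $\min\{L,2/|1-z|\}$. Integration against $|\varphi|^2$, using (7), gives $|Y'|_0^2\le C_0^2L^{1-2\gamma}=C_0^2L^{2\alpha}$. The second claim follows from $|1-z|\le2|\varphi|$. ∎

### C.3 Proof of Lemma 4.2

Here $L$ is fixed, and $\tau$ ranges over $[\frac12,L+\frac12]$. Let $\tilde B(\tau)=B(\tau)+\eta_0ee^\top$, with rows $a_j(\tau)$, and put $f(\tau)=\tilde B(\tau)^{-\top}e$. By Lemma 4.1(a) and compactness, a small $\eta_0>0$ ensures that
$$f>0,\qquad\lambda_j:=\frac{(\tilde B^{-\top}q)_j}{f_j}\in[1-2\eta,1+2\eta],\qquad\|(\tilde B-B)w\|\le\eta|w|_0.$$
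Since $\sum_jY_j''\ge1/2$, Lemma 4.1(a) also gives
$$\langle a_j(\tau),D(\theta,\tau)\rangle\ge\eta_0(\theta-\tau)^2/4.\tag{8}$$
In particular, $k_j(\tau):=\frac12\langle a_j(\tau),Y''(\tau)\rangle$ is positive.

For small $\zeta>0$, first use the continuum of affine functions
$$s_{j,\tau}(\theta,y)=\zeta^2f_j(\tau)+\langle a_j(\tau),\,y-Y(\tau)-(\theta-\tau)Y'(\tau)\rangle,$$
weighted by the densities $\varrho_j=f_j^{3/2}k_j^{1/2}/\pi$. Take $\Phi=1/\zeta$ and $\Lambda=1/(2\zeta^3)$.

Write $y=Y(\theta)+\zeta^2\xi$ and $z_j=f_j(\theta)+\langle a_j(\theta),\xi\rangle$. Restrict to the compact set where $\theta\in[1,L]$ and all $z_j/f_j(\theta)\in[1/2,2]$. Under the substitution $\tau=\theta+\zeta r$, the quantity $s_{j,\tau}/\zeta^2$ tends to $z_j+k_j(\theta)r^2$ as $\zeta\to0$. For small $\zeta$ it is bounded below by a fixed positive multiple of $1+r^2$: use $z_j\ge f_j/2$ for bounded $r$, and (8) for large $r$.

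Dominated convergence now gives, for each continuous $h$ and uniformly on this compact set,
$$\zeta\int\frac{h\varrho_j}{s_{j,\tau}}\,d\tau\to h(\theta)\frac{f_j^{3/2}}{z_j^{1/2}},\qquad2\zeta^3\int\frac{h\varrho_j}{s_{j,\tau}^2}\,d\tau\to h(\theta)\frac{f_j^{3/2}}{z_j^{3/2}}.\tag{9}$$

By (9), the $\xi$-gradient of the objective, divided by $\zeta$, converges uniformly to the gradient of the strictly convex function
$$\langle q,\xi\rangle-2\sum_jf_j^{3/2}z_j^{1/2}.$$
This function is minimized at $z_j=f_j/\lambda_j^2$, in the interior of the allowed range. By convexity and compactness, the true minimizers exist for small $\zeta$, and their $\xi$-coordinates converge uniformly to this point. At them, (9) gives
$$y\to Y(\theta),\qquad g\to\langle q,Y'(\theta)\rangle,\qquad\mathcal N(\omega,w)^2\to\sum_j\lambda_j^3\langle a_j(\theta),w-\omega Y'(\theta)\rangle^2.$$
Together with Lemma 4.1, these limits imply (a)–(c) with strict margins. For (d), note that $s_{1,3}=O(\zeta^2)$ at $\theta=3$, while $s_{1,3}\ge\eta_0/4-O(\zeta^2)$ at $\theta\in\{2,4\}$.

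Fix a sufficiently small $\zeta$. Replace the integrals by fine Riemann sums with positive rational weights, on a grid containing $\tau=3$. All derivatives used above are approximated uniformly, so (a)–(d) persist. Multiply the weights, $\Phi$ and $\Lambda$ by a common denominator, and realize the integer weights by repetition. The Hessian in $y$ is positive definite, which gives uniqueness and continuity of the minimizer. ∎

### C.4 Proof of Theorem 4.1

Choose $\alpha\in(\alpha_K,1/2)$ with $1/(2+2\alpha)>\beta(K)-\varepsilon$. Then $(\kappa_+/\kappa_-)^2=\cot^2(\pi\alpha/2)<K$. Fix $\eta<\kappa_-/20$ so small that
$$(1+\eta)^2\Big(\frac{\kappa_++11\eta}{\kappa_--11\eta}\Big)^2<K.\tag{10}$$
Put
$$L=3k+3,\qquad\rho=\lceil36C_0^2\eta^{-2}L^{2+2\alpha}\rceil,\qquad R=2L/\eta.$$
As $C_0$ is independent of $L$, we can fix $k$ so large that $\log k/\log\rho>\beta(K)-\varepsilon$. Fix the block of Lemma 4.2. Constants below may depend on all these choices, but not on the depth $d$.

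*The LP.* Take a complete $k$-ary tree whose leaves have height $0$ and whose root $o$ has height $d$. Each node $v$ has variables $y^v\in\mathbb R^L$ and an input $\theta^v$. The root input $\theta^o$ is one further variable. The input of the $i$th child $v_i$ of $v$ is
$$\theta^{v_i}=\tfrac32+(L-2)(y^v_{3i}-y^v_{3i+1}).$$
For a node of height $h(v)$, impose each inequality $s_i(\theta^v,y^v)\ge0$ exactly $\rho^{h(v)}$ times. Impose $\theta^o+R\ge0$ exactly $N$ times, where $N\ge C_1\rho^d$ for a large constant $C_1$. Minimize
$$\frac NR\,\theta^o+\Phi\sum_v\rho^{h(v)}\langle e,y^v\rangle.$$
Regard this LP as (D), so that $n$ is its number of inequalities. Set $\mu_1=1+3/(2R)$ and $\mu_0=1+(L-\frac12)/R\le1+\eta/2$.

*The central path.* Fix $\mu\in[\mu_1,\mu_0]$. Given numbers $g^v\in[-2L,2L]$, define $\theta^o$ and $q^v$ by
$$\frac1{\theta^o+R}=\frac1{\mu R}+\frac{\Phi\rho^d}Ng^o,\qquad q^v=\frac e\mu+\frac{L-2}\rho\sum_ig^{v_i}(e_{3i}-e_{3i+1}),\tag{11}$$
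where the sum is empty at a leaf. Then $q^v\in[1-\eta,1+\eta]^L$. For large $C_1$ we also have $|\theta^o-R(\mu-1)|\le1/4$, so $\theta^o\in[1,L]$.

Compute $y^v=y(\theta^v,q^v)$ from the root downward. All inputs stay in $[1,L]$, by Lemma 4.2(a) and $0\le Y_j-Y_{j+1}\le1$. Lemma 4.2(b) then returns new values $g^v\in[-2L,2L]$. This map is continuous, so it has a fixed point by Brouwer's theorem.

At a fixed point, (11) and the optimality conditions of the blocks are exactly the stationarity equations of the dual barrier problem. Lemma 4.2 therefore applies at every node of the central point, and $x=\mu/s$ is strictly feasible for (P).

*Stability.* Consider a direction with components $\omega^o$ and $w^v$, and put $\omega^{v_i}=(L-2)(w^v_{3i}-w^v_{3i+1})$. The quadratic form of $\mu^{-2}M_{X^\mu}$ is
$$H=\frac{N(\omega^o)^2}{(\theta^o+R)^2}+\Lambda\sum_v\rho^{h(v)}\mathcal N_v(\omega^v,w^v)^2.$$
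Compare it with the fixed form
$$H_*=\frac{N(\omega^o)^2}{R^2}+\Lambda\sum_v\rho^{h(v)}|w^v|_0^2.$$
By Lemma 4.1(c), $\sum_i(\omega^{v_i})^2\le4L^2|w^v|_0^2$. The choices of $\rho$ and $C_1$ thus give
$$\Lambda\sum_v\rho^{h(v)}\mathcal N_v(\omega^v,0)^2\le9C_0^2L^{2\alpha}\Lambda\sum_v\rho^{h(v)}(\omega^v)^2\le\eta^2H_*.$$
Lemma 4.2(c) and the triangle inequality yield
$$(\kappa_--11\eta)\sqrt{H_*}\le\sqrt H\le(\kappa_++11\eta)\sqrt{H_*}.$$
By (10), the interval is stable with a constant strictly below $K$. Positive definiteness also gives full row rank, so **A1** holds.

*Counting steps.* Say that $v$ *sweeps* on a parameter interval if $\theta^v\le2$ at its left end and $\theta^v\ge L-1$ at its right end. The root sweeps on $[\mu_1,\mu_0]$.

Suppose $v$ sweeps. The first times at which $\theta^v$ reaches $2,5,\dots,3k+2$ delimit $k$ subintervals. The difference $Y_{3i}-Y_{3i+1}$ equals $0$ at $3i-1$ and $1$ at $3i+2$. By Lemma 4.2(a), $v_i$ sweeps on the $i$th subinterval.

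Hence the $k^d$ leaves sweep on intervals with disjoint interiors. On each interval the leaf input passes through $2,3,4$ in order. Lemma 4.2(d) and $x=\mu/s$ give the hypothesis of Lemma 2.2. Every run therefore has at least $k^d$ steps.

*Size and non-degeneracy.* Since $\rho\ge2k$, the blocks contain $O(\rho^d)$ inequalities in total. Given a large $n$, choose the largest $d$ that leaves $N\ge C_1\rho^d$ inequalities for the root input. Then $n=O(\rho^d)$, so
$$k^d=\Omega\big(n^{\log k/\log\rho}\big),$$
which exceeds $n^{\beta(K)-\varepsilon}$ for large $n$.

Finally, perturb $(b,c)$ slightly so that all primal and dual basic solutions are non-degenerate. This preserves **A1** and gives **A2**. The central path depends continuously on the data, uniformly on $[\mu_1,\mu_0]$. Both $K$-stability and the strict inequalities used in Lemma 2.2 therefore persist. ∎
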